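# SHARP MAX-FLOW MIN-MULTICUT THEOREMS FOR MULTICUTS WITH POLYNOMIAL DENOMINATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fractional multicut has denominator $L$ if all its edge lengths are multiples of $1/L$. We determine how well such multicuts approximate the maximum multicommodity flow in undirected $n$-vertex networks when $L=\lceil n^\theta\rceil$, $\theta$ is fixed, and $n\to\infty$. If $\frac1{D+1}<\theta<\frac1D$ for an integer $D\ge1$, then for any number of commodities

$$\text{max flow}\ \le\ \text{min multicut of denominator }L\ \le\ (\kappa_D+o(1))\cdot\text{max flow},$$

and the constant $\kappa_D$ is best possible. It is defined by an extremal problem in normed spaces and satisfies $\kappa_1=1$, $\frac65\le\kappa_2\le\frac43$, and $\kappa_D=(1-o(1))\sqrt D$. Thus the limiting worst-case ratio is a step function of $\theta$. In particular, denominators $n^{1/2+o(1)}$ are necessary and sufficient for any fixed factor strictly between $1$ and $\frac65$.

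**Key words.** multicommodity flow, minimum multicut, fractionality, rounding of metrics

**AMS subject classifications.** 68W25, 90B10, 90C27

## 1. Introduction.

For one commodity [FF] or two [Hu], the value of a maximum flow is certified by a set of edges. For more commodities, LP duality supplies only a fractional multicut. Garg, Vazirani, and Yannakakis [GVY] traced the failure of the max-flow min-cut theorem to the fractional vertices of the dual polyhedron. They showed that with $k$ commodities an integral solution costs a factor $\Theta(\log k)$ more in the worst case.

How fractional must a multicut be for this loss to go away? Let $F$ be the max flow, and let $M_L$ be the least weight of a fractional multicut whose edge lengths are multiples of $1/L$. Equivalently, $L\cdot M_L$ is the least capacity of a multiset of edges that meets every source–sink path at least $L$ times. Then $M_1$ is the minimum multicut, and $M_L\to F$ in any fixed network. Let $\Gamma(n,L)$ be the supremum of $M_L/F$ over undirected networks with at most $n$ vertices.

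Earlier work on denominators concerns exact optima. Karzanov [Ka] determined the commodity graphs for which the dual always has an optimal solution of bounded denominator; three disjoint pairs are already too many. Hirai [Hi] extended the classification to weighted flows. Dean et al. [DGPW] gave a logarithmic bicriteria approximation for the related *hurdle multicut* problem, in which an edge may be chosen only once. Chen and Tan [CT] constructed six-terminal networks in which any contraction to a bounded number of vertices loses a factor $1+10^{-18}$. Their obstruction, a three-dimensional geometry that is not $\ell_1$, is the closest precursor of our lower bound.

Standard arguments give two bounds on $\Gamma$. Discarding edges shorter than $\epsilon/n$ and rounding the others shows that $L=O(n/\epsilon^2)$ suffices for a factor $1+\epsilon$. Partitioning at a random scale, as in [FHRT] and [FRT], gives $\Gamma(n,\lceil n^\theta\rceil)=O(1/\theta)$. Neither bound is tight. We prove that

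$$\lim_{n\to\infty}\Gamma(n,\lceil n^\theta\rceil)=\kappa_D\qquad\text{whenever}\quad \frac1{D+1}<\theta<\frac1D ,$$

where $\kappa_D$ is defined in §2.

| Exponent | Limit of the worst-case ratio |
|---|---|
| $\theta>1/2$ | $1$ |
| $1/3<\theta<1/2$ | $\kappa_2\in[6/5,\ 4/3]$ |
| $1/4<\theta<1/3$ | $\kappa_3\in[3/2,\ \sqrt3]$ |
| $1/(D+1)<\theta<1/D$, $D$ large | $\kappa_D=(1-o(1))\sqrt D$ |

A fixed factor $\alpha$ therefore requires the exponent $\frac12$ when $1<\alpha<\frac65$, and the exponent $\frac13$ when $\frac43<\alpha<\frac32$. For large $\alpha$ the exponent is $(1+o(1))/\alpha^2$, whereas partitioning gives $O(1/\alpha)$. The upper bound holds for any number of commodities and comes with a randomized polynomial-time algorithm. The lower bound is approached with a number of commodities independent of $n$.

Both bounds come from one lemma: flows confined to a set of dimension less than $D+1$ are locally almost $D$-dimensional. This principle belongs to geometric measure theory. Our lemma is a finite-scale relative of Alberti's rank-one theorem [Al], of the theorems of De Philippis and Rindler [DR] and Arroyo-Rabasa et al. [ADHR], and of Bouchitté's vanishing mass conjecture (see Gennaioli and Rindler [GR]). We give an elementary proof, counting scales in the manner of Hochman and Shmerkin [HS]. The idea of perturbing a Lipschitz map in the directions that carry no curves appears in [AM] and [Ba].

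The rounding theorem applies to arbitrary metrics. In §7 we use it to obtain random integer-valued metrics, and solutions of small denominator for 2CNF$\equiv$ deletion and graph bipartization.

## 2. LP formulation and the cut condition.

A *network* is an undirected graph $G=(V,E)$ with capacities $c_e>0$ and pairs of vertices $\{s_i,t_i\}$. For edge lengths $d_e\ge0$, write $\mathrm{dist}_d$ for the shortest path distance, and put $\mathrm{vol}(d)=\sum_e c_ed_e$. The lengths form a *fractional multicut* if $\mathrm{dist}_d(s_i,t_i)\ge1$ for all $i$. By LP duality, $F$ is the least volume of a fractional multicut [GVY]. Hence $F\le M_L\le M_1$.

Let $(a_j)$ and $(b_i)$ be finite families of vectors in a finite-dimensional real normed space. We say that $(a_j)$ *dominates* $(b_i)$ if

$$\sum_i|\xi(b_i)|\le\sum_j|\xi(a_j)|\qquad\text{for every linear functional }\xi .$$

This is a cut condition. If space is filled uniformly with edges $a_j$, and commodity $i$ flows uniformly with velocity $b_i$, it says that no hyperplane is crossed by more flow than capacity. Define

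$$\kappa_D=\sup\left\{\frac{\sum_i\|b_i\|}{\sum_j\|a_j\|}\ :\ (a_j)\text{ dominates }(b_i),\ \ \dim\operatorname{span}(b_i)\le D\right\}.$$

The supremum ranges over all such spaces, and the span of the $a_j$ is unrestricted. Clearly $1\le\kappa_1\le\kappa_2\le\cdots$. We show in §6, independently of the rest, that $\kappa_D\le\sqrt D$.

Throughout, $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix.

## 3. Overview of the algorithm.

A single potential function can be rounded without loss, by using randomly shifted thresholds. Several potentials are harder, because an edge pays only for the largest potential difference across it, while separate roundings make it pay for the sum.

We first divide the graph into regions in which a bounded number $N$ of potentials certify nearly all distances. These potentials place the vertices in $\mathbb R^N$. We cut $\mathbb R^N$ into cells somewhat larger than $1/L$. In each cell we approximate the potentials by combinations of linear functions, and we round each linear function separately. A linear program finds the cheapest such approximation.

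The dual of this program is a system of flows in $\mathbb R^N$. Between cells the flows obey the capacities, but inside a cell they obey only the cut condition. At most $n$ cells contain vertices, so when $L$ is well above $n^{1/(D+1)}$ these cells form a set of dimension less than $D+1$. The flows there are locally $D$-dimensional, and the cut condition loses only a factor $\kappa_D$.

The tight example is a thickened $D$-dimensional grid. When $L$ is well below $n^{1/D}$, a cheap solution gives positive length to very few edges. The same lemma then forces all the potentials to vary locally in one common direction, so that the solution behaves like a family of hyperplane cuts.

## 4. Two main lemmas.

### 4.1. Flows on a thin set.

A *field* on the torus $\mathbb T^N=\mathbb R^N/\mathbb Z^N$ is a finite Borel measure $X$ whose values are matrices with $N$ columns. Each row is to be thought of as a flow. We write $|X|$ for the total variation measure. The field has *sources* $y$, a vector-valued measure, if

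$$\int dX\,\nabla\psi=\int\psi\,dy\qquad\text{for all smooth }\psi:\mathbb T^N\to\mathbb R .$$

Its *size* is the larger of $|X|(\mathbb T^N)$ and $|y|(\mathbb T^N)$. Given $J$, the *cells* are the half-open cubes of the grid $2^{-J}\mathbb Z^N$. A *block* is a cube that is a union of cells.

LEMMA 4.1. *Fix integers $N,D\ge1$ and reals $K,\eta,\epsilon>0$, and let $J$ be sufficiently large. Let $X$ be a field of size at most $K$, and let $S$ be a union of at most $2^{(D+1-\eta)J}$ cells. Then there are disjoint blocks, each of side at most $\epsilon$, such that*

(a) *for each of these blocks $Q$, the matrix $X(Q)$ is within $\epsilon|X|(Q)$, in operator norm, of a matrix of rank at most $D$;*

(b) *the part of $S$ outside these blocks has $|X|$-measure at most $\epsilon$.*

*Proof.* We may assume $K=1$ and $\eta,\epsilon<1$. Write $\lambda=|X|$ and $X=W\lambda$, where $|W|=1$. Choose $\beta>0$ with

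$$(D+1-\eta/2)(1-8N\beta/\epsilon)\ge D+1-3\eta/4 .$$

We shall choose a large integer $r$ and then a large integer $q\ge r$, both independent of $J$.

Take $t$ uniformly in $2^{-J}\mathbb Z^N/\mathbb Z^N$. For $0\le j\le J$, let $Q_j(z)$ be the cube of the grid $t+2^{-j}\mathbb Z^N$ containing $z$, and put $W_j(z)=X(Q_j(z))/\lambda(Q_j(z))$. For fixed $t$ the $W_j$ form a martingale with respect to $\lambda$. Its increments are orthogonal, so

$$\sum_{j\le J-q}\int|W_{j+q}-W_j|^2\,d\lambda\le q. \tag{1}$$

Call a cube of these grids *flat* if it has side at most $\epsilon$ and satisfies (a). Our blocks will be the maximal flat cubes, for a suitable $t$.

Call a level $j<J$ *regular* for $z$ if $2^{-j}\le\epsilon$, $j\le J-q$, the point $z$ has $\ell_\infty$-distance at least $\beta2^{-j}$ from the boundary of $Q=Q_j(z)$, and

$$\int_Q|W_{j+q}-W_j|\,d\lambda+2^{-j}|y|(Q)\le2^{-q}\lambda(Q). \tag{2}$$

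We claim that if $j$ is regular for $z$ and $Q_j(z)$ is not flat, then

$$\lambda(Q_{j+r}(z))\le2^{-(D+1-\eta/2)r}\,\lambda(Q_j(z)). \tag{3}$$

To prove this, rescale so that $Q$ has side $1$ and measure $1$, and let $A=W_j(z)$. Fix a smooth $\psi$ with values in $[0,1]$ that equals $1$ on the $\ell_\infty$-ball of radius $2^{-r}$ and vanishes outside the ball of radius $2^{1-r}$. We take $r$ so large that $2^{1-r}<\beta/2$. For $|w|\le\beta/2$, the function $\psi_w=\psi(\cdot-z-w)$ is supported in $Q$. Put $m(w)=\int\psi_w\,d\lambda$. Then

$$-A\nabla m(w)=\int W\nabla\psi_w\,d\lambda+\int(W_{j+q}-W)\nabla\psi_w\,d\lambda+\int(A-W_{j+q})\nabla\psi_w\,d\lambda .$$

Each term is $O(2^{-q})$, with a constant depending only on $N$ and $r$. For the first and third terms this follows from (2). For the second, $W_{j+q}-W$ has integral zero on every cube of level $j+q$, and $\nabla\psi_w$ varies by $O(2^{-q})$ on such a cube.

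Since $Q$ is not flat, $A$ has $D+1$ singular values larger than $\epsilon$. Let $H$ be the span of the corresponding right singular vectors. Every $w\in H$ equals $A^Tv$ for some $v$ with $|v|\le|w|/\epsilon$. Integrating along the segment from $0$ to $w$ gives

$$m(0)\le m(w)+O(2^{-q}/\epsilon)\qquad(w\in H,\ |w|\le\beta/2).$$

This $(D+1)$-dimensional ball contains at least $c\,2^{(D+1)r}$ points $w$ for which the $\psi_w$ have disjoint supports, where $c=c(N,\beta)>0$. One of them has $m(w)\le c^{-1}2^{-(D+1)r}$. As $\lambda(Q_{j+r}(z))\le m(0)$, we obtain (3) by choosing $r$ large and then $q$ large. We also require $2^{-q}\le\beta$.

Next we count the irregular levels. The first two conditions exclude $O(1)$ levels. At any other level, the boundary condition fails with probability at most $N(2\beta+2^{-q})\le3N\beta$ over $t$. By (1) and Cauchy–Schwarz, the measures of the cubes violating (2), summed over all levels, total at most $2^q(\sqrt{qJ}+2)=o(J)$. Hence, for some $t$, the number of irregular levels has $\lambda$-integral at most $4N\beta J$. Outside a set of measure $\epsilon/2$, every point then has at least $(1-8N\beta/\epsilon)J$ regular levels.

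Let $z$ be such a point that lies in no flat cube, and multiply (3) over its regular levels. Each ratio $\lambda(Q_{i+1}(z))/\lambda(Q_i(z))$ is at most $1$ and occurs at most $r$ times in the product. Therefore

$$\lambda(Q_J(z))\le2^{-(D+1-3\eta/4)J}.$$

The cells of $S$ that are this light have total measure at most $2^{-\eta J/4}\le\epsilon/2$. This proves (b). □

### 4.2. Rounding a bounded number of potentials.

LEMMA 4.2. *Fix integers $N,D\ge1$ and reals $\theta>\frac1{D+1}$ and $\epsilon>0$. Let $n$ be sufficiently large and $0<h\le n^{-\theta}$. Suppose that each vertex $u$ of a capacitated graph with at most $n$ vertices is given a point $z_u\in[0,\frac12]^N$. Then there are lengths $x$, all multiples of $h$, such that*

$$\mathrm{vol}(x)\le(\kappa_D+\epsilon)\sum_{e=uv}c_e\|z_u-z_v\|_\infty$$

*and $\mathrm{dist}_x(u,v)\ge\|z_u-z_v\|_\infty-\epsilon$ for all $u,v$.*

*Proof.* Assume $\epsilon<1$; it suffices to obtain the bounds with $3\epsilon$. Orient the edges, and put $a_e=z_v-z_u$ for $e=(u,v)$. If all $a_e$ vanish, take $x=0$. Otherwise scale the capacities so that $\sum_ec_e\|a_e\|_\infty=1$.

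Choose $\theta'$ strictly between $\frac1{D+1}$ and $\theta$. Let $J=\lceil\theta'\log_2n\rceil$ and $\ell=2^{-J}$. Then $h/\ell\to0$, and $n\le2^{(D+1-\eta)J}$ for a fixed $\eta>0$. Call an edge *crossing* if its ends lie in different cells. After all the points are translated by a common random vector in $[0,\ell)^N$, edge $e$ is crossing with probability at most $N\|a_e\|_\infty/\ell$. We may therefore assume that the crossing edges have total capacity at most $2N/\ell$. The points remain in $[0,1)^N$, which we identify with $\mathbb T^N$.

*The linear program.* For each occupied cell $C$, put

$$\varphi_C(\nu)=\sum_{e\text{ inside }C}c_e|\nu\cdot a_e| .$$

The variables of $C$ are a vector $g_C^0\in\mathbb R^N$ and, for each $p\in\{\pm1\}^N$, a vector $\nu_{C,p}\in\mathbb R^N$. For a vertex $u$ in $C$ let

$$g_u=g_C^0+\sum_p(\nu_{C,p}\cdot z_u)\,p. \tag{4}$$

With $\Lambda=(D+1)/\epsilon$, the program is

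$$\text{minimize}\quad\sum_{C,p}\varphi_C(\nu_{C,p})+\sum_{e=(u,v)\text{ crossing}}c_e\|g_v-g_u\|_\infty+\Lambda\max_u\|g_u-z_u\|_\infty .$$

We show that its optimum $P^*$ is at most $\kappa_D+\epsilon$.

*The dual.* Dualize the last two terms. We get vectors $f_e$ on the crossing edges and $y_u$ on the vertices, with $\|f_e\|_1\le c_e$ and $\sum_u\|y_u\|_1\le\Lambda$, such that $P^*$ is the minimum of

$$\sum_{C,p}\varphi_C(\nu_{C,p})+\sum_ef_e\cdot(g_v-g_u)+\sum_uy_u\cdot(z_u-g_u).$$

Put $r_u=y_u+\sum_{e\text{ leaves }u}f_e-\sum_{e\text{ enters }u}f_e$. The expression becomes

$$\sum_{C,p}\varphi_C(\nu_{C,p})-\sum_ur_u\cdot g_u+\sum_uy_u\cdot z_u .$$

Setting all variables to zero gives $P^*\le\sum_uy_u\cdot z_u$. The expression is bounded below, so varying $g_C^0$ gives $\sum_{u\in C}r_u=0$. Let $X_C=\sum_{u\in C}r_uz_u^T$. Varying a single $\nu_{C,p}$ along a ray gives $p^TX_C\nu\le\varphi_C(\nu)$. Since $p$ is arbitrary,

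$$\|X_C\nu\|_1\le\varphi_C(\nu)\qquad\text{for all }\nu. \tag{5}$$

To *send* a vector $f$ from $z$ to $z'$, spread the matrix $f(z'-z)^T$ uniformly over the segment $[z,z']$. This is a field with sources $f$ at $z'$ and $-f$ at $z$. Send $f_e$ along each crossing edge $e$, and for each vertex $u$ send $r_u$ from the centre of its cell to $z_u$. Let $X$ be the sum of these fields.

The sources at the centres cancel, and those that remain are the $y_u$. The size of $X$ is bounded independently of $n$, since $\sum_e\|f_e\|_1\|a_e\|_\infty\le1$ and $\ell\sum_u\|r_u\|_1\le\Lambda+4N$. Moreover,

$$\operatorname{tr}X(\mathbb T^N)=\sum_uy_u\cdot z_u\ge P^* .$$

For a union $U$ of cells, let $t_e(U)$ be the fraction of the segment of $e$ that lies in $U$, and put $\mu(U)=\sum_et_e(U)c_e\|a_e\|_\infty$. Then $\mu$ is additive with total mass $1$, and

$$X(U)=\sum_{C\subseteq U}X_C+\sum_{e\text{ crossing}}t_e(U)f_ea_e^T .$$

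By (5), the vectors $t_e(U)c_ea_e$, $e\in E$, dominate the rows of $X(U)$.

Apply Lemma 4.1 with a small accuracy $\delta$, taking $S$ to be the union of the occupied cells. For each resulting block $Q$, write $X(Q)=Y+Z$, where $Y$ has rank at most $D$ and each row of $Z$ has norm at most $\delta|X|(Q)$. The rows of $Y$ are dominated by the vectors $t_e(Q)c_ea_e$ together with the rows of $Z$. The trace of a matrix is at most the sum of the $\ell_\infty$-norms of its rows. By the definition of $\kappa_D$,

$$\operatorname{tr}X(Q)\le\kappa_D\,\mu(Q)+(\kappa_D+1)N\delta|X|(Q).$$

The uncovered part of $S$ contributes at most $\sqrt N\delta$ to the trace. The remaining set $U$ contains no occupied cell, so $\operatorname{tr}X(U)=\sum_et_e(U)f_e\cdot a_e\le\mu(U)$. Summing gives $P^*\le\kappa_D+O(\delta)$, which is at most $\kappa_D+\epsilon$ for small $\delta$.

*The rounding.* Take an optimal solution. By the choice of $\Lambda$, it has $\|g_u-z_u\|_\infty\le\epsilon$ for all $u$. Choose $\tau$ uniformly in $[0,1)$ and write $[t]=h\lfloor t/h+\tau\rfloor$. Then $|[t]-t|\le h$ and $\mathbb E|[t]-[t']|=|t-t'|$. Define $\hat g_u$ by replacing each $\nu_{C,p}\cdot z_u$ in (4) with $[\nu_{C,p}\cdot z_u]$. Thus $\|\hat g_u-g_u\|_\infty\le2^Nh$.

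For an edge $e=(u,v)$ inside $C$, set

$$x_e=\sum_p\big|[\nu_{C,p}\cdot z_v]-[\nu_{C,p}\cdot z_u]\big| .$$

For a crossing edge, let $x_e$ be $\|\hat g_v-\hat g_u\|_\infty$ rounded up to a multiple of $h$. In both cases $x_e\ge\|\hat g_v-\hat g_u\|_\infty$. Hence, for all $u,v$,

$$\mathrm{dist}_x(u,v)\ge\|z_u-z_v\|_\infty-2\epsilon-2^{N+1}h .$$

The expected volume is at most $P^*+(2^{N+1}+1)h\cdot2N/\ell=P^*+o(1)$. □

## 5. The max-flow min-multicut theorem for denominator $L$.

We now remove the restriction on the number of potentials.

THEOREM 5.1 (rounding a metric). *Fix an integer $D\ge1$ and reals $\theta>\frac1{D+1}$ and $\epsilon>0$. Let $n$ be sufficiently large and $L\ge n^\theta$. For any capacitated graph with at most $n$ vertices and any lengths $d$, there are lengths $x$, all multiples of $1/L$, such that*

$$\mathrm{vol}(x)\le(\kappa_D+\epsilon)\,\mathrm{vol}(d)\quad\text{and}\quad\mathrm{dist}_x(u,v)\ge\mathrm{dist}_d(u,v)-\epsilon\ \text{ for all }u,v .$$

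*They can be found in randomized polynomial time.*

Applying this to $1+\epsilon$ times an optimal fractional multicut, and renaming $\epsilon$, gives the upper bound.

COROLLARY 5.2. *For fixed $\theta>\frac1{D+1}$ and $\epsilon>0$, all large $n$, and all $L\ge n^\theta$, every network with at most $n$ vertices satisfies $F\le M_L\le(\kappa_D+\epsilon)F$.*

Theorem 5.4 below gives the matching lower bound. Together they prove the limit stated in §1.

### 5.1. Finding the lengths.

Write $B(u,r)$ for a closed ball. We use the random partition of Calinescu, Karloff, and Rabani [CKR], with the following estimate of Mendel and Naor [MN], which refines one in [FRT].

LEMMA 5.3 ([MN]). *For a finite metric space and $\Delta>0$, one can sample in polynomial time a partition into sets of diameter at most $\Delta$ with the following property. For every point $u$ and $0<t\le\Delta/8$, the ball $B(u,t)$ lies in a single part with probability at least $(|B(u,\Delta/8)|/|B(u,\Delta)|)^{16t/\Delta}$.*

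*Proof of Theorem 5.1.* We may contract the edges of length zero, assume that the graph is connected, and assume that $d_e=\mathrm{dist}_d(u,v)$ for each edge $e=uv$. Balls refer to $\mathrm{dist}_d$. By Lemma 5.3, edge $e$ is cut with probability at most

$$\frac{16d_e}{\Delta}\left(1+\ln\frac{|B(u,\Delta)|}{|B(u,\Delta/8)|}\right);$$

the term $1$ covers the case $d_e>\Delta/8$.

Choose $\eta>0$ with $\theta-3\eta>\frac1{D+1}$, and let $T=\lfloor\eta\log_8n\rfloor$. Then $(\ln n)/T\le g$ for a constant $g$. If $\Delta$ is chosen uniformly among $T$ consecutive powers of $8$, the logarithms telescope, and

$$\mathbb E\big[\Delta\cdot\mathbf 1\{e\text{ is cut}\}\big]\le\gamma d_e,\qquad\gamma=16(1+g). \tag{6}$$

Let $a$ and $N$ be large integers, to be fixed in that order. Choose $\Delta$ uniformly from $8^{-1},\dots,8^{-T}$, partition at scale $\Delta$, and call the parts *regions*. Put $\sigma=8^{-a}\Delta$. Choose $\Delta'$ uniformly from $8^{-1}\sigma,\dots,8^{-T}\sigma$, and draw a second partition at scale $\Delta'$. For large $n$ we have $1/L\le\Delta'\le\sigma$.

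Call a vertex $u$ *good* if $|B(u,8\Delta)|\le N|B(u,\sigma)|$, and *bad* otherwise. By telescoping, the logarithm of the ratio of these two cardinalities has mean at most $(a+1)g$. So $u$ is bad with probability at most $(a+1)g/\ln N$.

The lengths $x$ are the sum of three contributions.

*Step 1.* In each region $R$, take a maximal set of good vertices $v_1,v_2,\dots$ at pairwise distances greater than $2\sigma$. The balls $B(v_i,\sigma)$ are disjoint, and all of them lie in each $B(v_j,8\Delta)$. Considering the smallest shows that there are at most $N$ of them.

For $u\in R$ put $z_u=(\mathrm{dist}_d(u,v_i)/2\Delta)_i$, padded with zeros to $N$ coordinates. Apply Lemma 4.2 to the graph induced on $R$, with $h=1/(2\Delta L)\le n^{-(\theta-\eta)}$ and accuracy $\min(\epsilon/4,\,8^{-a}/2)$. Multiply the resulting lengths by $2\Delta$. They are multiples of $1/L$, and their volume is at most $\kappa_D+\epsilon/4$ times the $d$-volume inside $R$.

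A good vertex $u\in R$ is within $2\sigma$ of some $v_i$. Hence $2\Delta\|z_u-z_v\|_\infty\ge\mathrm{dist}_d(u,v)-4\sigma$ for every $v\in R$. Every path in $R$ from $u$ to $v$ therefore receives length at least $\mathrm{dist}_d(u,v)-5\sigma$.

*Step 2.* To each edge that has two bad ends and is cut by the second partition, add $d_e+\Delta'$, rounded up to a multiple of $1/L$. A path of bad vertices that is cut $i$ times falls into $i+1$ pieces, each of diameter at most $\Delta'$. Its length is thus at least the $d$-distance between its ends minus $\Delta'$.

*Step 3.* To each edge joining two regions, add $d_e+10\sigma$, rounded up to a multiple of $1/L$.

A path inside a region has length at least the $d$-distance between its ends minus $10\sigma$. Indeed, if it has a good vertex we split it there and use Step 1, and otherwise we use Step 2. In an arbitrary path, Step 3 compensates for this loss on all but one of the maximal subpaths inside regions. Hence $\mathrm{dist}_x\ge\mathrm{dist}_d-10\sigma$.

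Step 2 adds at most $d_e+2\Delta'$ to an edge, and Step 3 adds at most $d_e+11\sigma$. The edges of Step 3 were not charged in Step 1, and $\kappa_D\ge1$. Using (6) for both partitions,

$$\mathbb E\,\mathrm{vol}(x)\le\left(\kappa_D+\frac\epsilon4+11\gamma8^{-a}+(1+2\gamma)\frac{(a+1)g}{\ln N}\right)\mathrm{vol}(d).$$

Choose $a$ and then $N$ so that $10\cdot8^{-a}\le\epsilon$ and the factor above is at most $\kappa_D+\epsilon/2$. By Markov's inequality, the required volume bound holds with probability bounded away from zero. Since $N$ is a constant, the linear programs have polynomial size. □

### 5.2. Tight examples.

THEOREM 5.4. *Fix an integer $D\ge1$ and reals $0<\theta<\frac1D$ and $\epsilon>0$. There is a $k$ such that, for all large $n$, some network with at most $n$ vertices and $k$ commodities has $M_L\ge(\kappa_D-\epsilon)F$ for every $L\le n^\theta$.*

*Proof.* Since $\kappa_1=1$, assume $D\ge2$. We construct networks with $F\le1+\epsilon$ and $M_L\ge\kappa_D-2\epsilon$, which suffices.

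*The vectors.* Take a dominating and a dominated family whose ratio exceeds $\kappa_D-\epsilon$. We may take the space to be $\mathbb R^N=\mathbb R^D\times\mathbb R^{N-D}$, with the dominated vectors in $\mathbb R^D$. Move all the vectors slightly to nonzero rational vectors, keeping the dominated ones in $\mathbb R^D$. Restore domination by adding small positive multiples of the coordinate vectors $e_1,\dots,e_N$ to the dominating family. For a small enough perturbation, the ratio still exceeds $\kappa_D-\epsilon$.

Scale the norm so that every nonzero vector of $\mathbb Z^D$ has norm at least $4$. Write the dominating vectors as $\alpha_ja_j$, with $\alpha_j>0$ and $a_j\in\mathbb Z^N$; the $a_j$ include $e_1,\dots,e_N$. Write the dominated vectors as $\beta_iu_i$, with $\beta_i>0$, $u_i\in\mathbb Q^D$, and $\|u_i\|\in[1,2]$ sufficiently close to $1$. After a common scaling of the weights,

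$$\sum_j\alpha_j\|a_j\|=1,\qquad\beta:=\sum_i\beta_i>\kappa_D-\epsilon,$$

$$\sum_i\beta_i|\xi\cdot u_i|\le\sum_j\alpha_j|\xi\cdot a_j|\qquad\text{for all }\xi\in\mathbb R^N. \tag{7}$$

*The network.* Let $A=1+\sum_j\|a_j\|_\infty$. Fix large integers $w$ and $q$ with all $qu_i\in\mathbb Z^D$. Let $m=2^J$ and $\omega=m^{-D}w^{D-N}$. The *lattice vertices* are the points of $m^{-1}\mathbb Z^N$ in

$$\mathbb T^D\times[-A/m,\ (w+A)/m]^{N-D}.$$

Whenever $p$ and $p+a_j/m$ are both lattice vertices, join them by an edge of capacity $\alpha_jm\omega$.

Add a new *terminal* for each point $s\in q^{-1}\mathbb Z^D/\mathbb Z^D$. The commodities are the pairs $\{s,s+u_i\}$, so their number does not depend on $m$. On $\mathbb T^D$ define the tent functions

$$\tau_s(y)=\prod_l\max(0,\,1-q|y_l-s_l|).$$

They sum to $1$, and each has integral $q^{-D}$.

Let $P=(P',P'')$ be uniform in $\mathbb T^D\times[0,w/m]^{N-D}$, and let the $U_j$ be independent and uniform in $[0,1]$. Round $P+\sum_jU_ja_j/m$ down, coordinate by coordinate, to a lattice vertex $\hat P$. Put

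$$\pi_s(p)=\mathbb E\big[\tau_s(P')\mathbf 1\{\hat P=p\}\big].$$

If $\pi_s(p)>0$, join $s$ to $p$ by an edge of capacity $2\beta\pi_s(p)$. These *terminal edges* have total capacity $2\beta$.

Given $n$, take the largest $J$ for which there are at most $n$ vertices. Then $n=O(m^D)$.

*The max flow.* Place terminal $s$ at $(s,0)$. Let the length of an edge be the distance between its ends in the quotient of the normed space by $\mathbb Z^D$. Each pair is at distance at least $1$, so this is a fractional multicut. The lattice edges have volume at most $(1+(2A+1)/w)^{N-D}$. The terminal edges have length $O(1/q+w/m)$. Thus $F\le1+\epsilon$ for suitable $w$ and $q$ and all large $m$. From now on, implied constants may depend on everything fixed so far, but not on $m$.

*Smoothing the potentials.* Let $x$ be a fractional multicut of denominator $L\le n^\theta$. Let $C_1$ and $C_2$ be its volumes on the lattice edges and the terminal edges. We show that $C_1+C_2\ge\beta-\epsilon$, and so may assume $C_1+C_2\le\beta$. Define

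$$g_s(P)=\mathbb E[\mathrm{dist}_x(s,\hat P)\mid P],\qquad\bar g_s(P')=\mathbb E[g_s(P)\mid P'].$$

These functions are Lipschitz, because we have averaged along every coordinate direction. Let $\hat P_j$ be defined like $\hat P$ but with $U_j=0$. Almost everywhere,

$$\nabla g_s(P)\cdot a_j=m\,\mathbb E\big[\mathrm{dist}_x(s,\hat P_j+a_j/m)-\mathrm{dist}_x(s,\hat P_j)\ \big|\ P\big]. \tag{8}$$

For every $s$, the difference in (8) is bounded in absolute value by the length of the edge joining the two vertices. Also, $\hat P_j$ takes each value with probability at most $\omega$. Hence

$$\sum_j\alpha_j\,\mathbb E\max_s|\nabla g_s(P)\cdot a_j|\le C_1. \tag{9}$$

Put $\rho_s=\sum_p\pi_s(p)x_{sp}$, so that $C_2=2\beta\sum_s\rho_s$. For terminals $s,t$ we have

$$\int\tau_t\bar g_s=\sum_p\pi_t(p)\,\mathrm{dist}_x(s,p).$$

This is at most $\rho_s$ if $t=s$, and at least $q^{-D}-\rho_t$ if $t=s+u_i$. The second of these integrals minus the first equals $\int\psi_{i,s}\nabla\bar g_s\cdot u_i$, where $\psi_{i,s}(y)=\int_0^1\tau_s(y-\lambda u_i)\,d\lambda$. Summing over $s$ and $i$,

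$$\sum_{i,s}\beta_i\int_{\mathbb T^D}\psi_{i,s}\,\nabla\bar g_s\cdot u_i\ \ge\ \beta-C_2. \tag{10}$$

The functions $\psi_{i,s}$ are nonnegative and $O(1)$-Lipschitz, and $\sum_s\psi_{i,s}=1$ for each $i$.

*Using the denominator.* Let $X$ be the field on $\mathbb T^D$ whose density has the rows

$$(\partial_{l'}\bar g_s)\,e_l-(\partial_l\bar g_s)\,e_{l'}\qquad(s\text{ a terminal},\ 1\le l<l'\le D).$$

It has no sources. Its density has norm $\sqrt{D-1}\,(\sum_s|\nabla\bar g_s|^2)^{1/2}$, so its size is $O(1)$ by (9).

Every positive length is at least $1/L$. Therefore only $O(Lm^{D-1})=O(m^{D-\eta})$ lattice edges have positive length, where $\eta=1-\theta D>0$. By (8), $X$ vanishes except within distance $O(1/m)$ of their projections. So $X$ is carried by at most $m^{D-\eta/2}$ cells when $m$ is large. Apply Lemma 4.1 on $\mathbb T^D$, with $D-1$ in place of $D$ and a small accuracy $\delta$.

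Let $Q$ be one of the resulting blocks, and put $G_s=\int_Q\nabla\bar g_s$. There is a unit vector $\nu\in\mathbb R^D$ with $|X(Q)\nu|\le\delta|X|(Q)$. By Lagrange's identity,

$$|X(Q)\nu|^2=\sum_s|G_s-(G_s\cdot\nu)\nu|^2 .$$

Let $s^*$ maximize $|G_s\cdot\nu|$. It follows that, for all $s$ and $i$,

$$|G_s\cdot u_i|\le|G_{s^*}\cdot u_i|+O(\delta)|X|(Q).$$

Each $\psi_{i,s}$ varies by $O(\delta)$ on $Q$. Thus $Q$ contributes at most $\sum_i\beta_i|G_{s^*}\cdot u_i|+O(\delta)|X|(Q)$ to the left side of (10).

The vector $\xi=\mathbb E[\nabla g_{s^*}(P)\mathbf 1\{P'\in Q\}]\in\mathbb R^N$ has $G_{s^*}$ as its first $D$ coordinates. By (7),

$$\sum_i\beta_i|G_{s^*}\cdot u_i|\le\sum_j\alpha_j|\xi\cdot a_j|\le\sum_j\alpha_j\,\mathbb E\Big[\mathbf 1\{P'\in Q\}\max_s|\nabla g_s(P)\cdot a_j|\Big].$$

The complement of the blocks contributes $O(\delta)$ to (10). Summing over the blocks and using (9), we get $\beta-C_2\le C_1+O(\delta)$. For small $\delta$ this gives $\mathrm{vol}(x)\ge\beta-\epsilon>\kappa_D-2\epsilon$. □

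## 6. The constants $\kappa_D$.

These constants behave like the projection constants of normed spaces. The upper bound $\sqrt D$ adapts the usual proof of the Kadec–Snobar theorem [KS]. The asymptotic lower bound uses almost orthogonal vectors, as König [Ko] did for projection constants.

THEOREM 6.1. *For every $D$ we have $\kappa_D\le\sqrt D$, and $\kappa_D/\sqrt D\to1$ as $D\to\infty$. Moreover, $\kappa_1=1$, $\frac65\le\kappa_2\le\frac43$, and $\kappa_3\ge\frac32$.*

### 6.1. Proof of Theorem 6.1.

*Upper bounds.* Let $(a_j)$ dominate $(b_i)$, where the $a_j$ are nonzero, $\sum_j\|a_j\|=1$, and the $b_i$ span at most $D$ dimensions. The $b_i$ lie in the span of the $a_j$, so we may take this span to be the whole space. Give its dual the Euclidean norm $|\xi|^2=\sum_j\xi(a_j)^2/\|a_j\|$. By domination and Cauchy–Schwarz, $\sum_i|\xi(b_i)|\le|\xi|$.

Choose functionals $\xi_i$ of dual norm one with $\xi_i(b_i)=\|b_i\|$, and put $S\xi=\sum_i\xi(b_i)\xi_i$. The operator $S$ has rank at most $D$ and trace $\sum_i\|b_i\|$. It also satisfies $|(S\xi)(a_j)|\le\|a_j\|\,|\xi|$. So, for an orthonormal basis $(\zeta_l)$,

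$$\sum_l|S\zeta_l|^2=\sum_j\frac1{\|a_j\|}\sum_l(S\zeta_l)(a_j)^2\le\sum_j\|a_j\|=1 .$$

An operator of rank at most $D$ and Frobenius norm at most $1$ has trace at most $\sqrt D$. Hence $\kappa_D\le\sqrt D$, and $\kappa_1=1$.

For $D=2$ we use the theorem that every two-dimensional subspace of a real normed space is the range of a projection $\Pi$ of norm at most $\frac43$ [CL], [DL]. Project onto a plane containing the $b_i$. The vectors $\Pi a_j$ still dominate the $b_i$. Every norm on a plane is an integral of functions $|\xi(\cdot)|$ against a positive measure. Therefore $\sum_i\|b_i\|\le\sum_j\|\Pi a_j\|\le\frac43$.

*Small $D$.* Work in $\ell_\infty^3$, and let $\mathbf 1=(1,1,1)$. Take $b_i=6e_i-2\cdot\mathbf 1$, $a_i=\mathbf 1-b_i$ for $i=1,2,3$, and $a_0=\mathbf 1$. The $b_i$ sum to zero. So for any $\xi$ there are signs $\sigma_i$, not all equal, with

$$\sum_i|\xi(b_i)|=\sum_i\sigma_i\xi(b_i)=\xi(a_0)\sum_i\sigma_i-\sum_i\sigma_i\xi(a_i)\le\sum_{j=0}^3|\xi(a_j)| .$$

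The norms of the $b_i$ sum to $12$ and those of the $a_j$ sum to $10$. Thus $\kappa_2\ge\frac65$.

The four vectors $(1,\pm1,\pm1)$ dominate $2e_1,2e_2,2e_3$. By symmetry it suffices to check this for $\xi\ge0$, where

$$(\xi_1+\xi_2+\xi_3)+(\xi_1+\xi_2-\xi_3)+(\xi_1-\xi_2+\xi_3)-(\xi_1-\xi_2-\xi_3)=2\|\xi\|_1 .$$

Thus $\kappa_3\ge\frac32$.

*Large $D$.* Suppose $N$ unit vectors in $\mathbb R^D$ have pairwise inner products at most $\mu$ in absolute value. Let $b_1,\dots,b_N\in\ell_\infty^N$ be the rows of their Gram matrix. These have norm $1$, span at most $D$ dimensions, and satisfy $\|b_i-e_i\|_\infty\le\mu$. For a uniform sign vector $\sigma$, Khintchine's inequality gives

$$\sum_i|\xi\cdot b_i|\le\sum_i|\xi\cdot(b_i-e_i)|+\|\xi\|_1\le\sum_i|\xi\cdot(b_i-e_i)|+2\sqrt N\,\mathbb E|\xi\cdot\sigma| .$$

So the $b_i$ are dominated by a family of total norm at most $N\mu+2\sqrt N$, and $\kappa_D\ge1/(\mu+2/\sqrt N)$.

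We use the Steiner construction of [FMT]. Let $p\equiv3\pmod4$ be prime. Delete a column from Paley's Hadamard matrix of order $p+1$ and divide by $\sqrt p$. This gives $p+1$ unit vectors in $\mathbb R^p$ with inner products $\pm1/p$. Index the coordinates of $\mathbb R^{p^2}$ by the affine plane over $\mathbb F_p$, and place a copy of these vectors on each of its $p(p+1)$ lines. Two lines share at most one point, so $\mu=1/p$ and $N\ge p^3$. Hence

$$\kappa_{p^2}\ge\frac p{1+2/\sqrt p}.$$

The ratio of consecutive primes congruent to $3$ modulo $4$ tends to $1$, and $\kappa_D$ is nondecreasing. It follows that $\kappa_D/\sqrt D\to1$. □

## 7. Applications.

Theorem 5.1 holds for all capacities, so it has a dual form in which no network appears.

COROLLARY 7.1. *Fix $\theta>\frac1{D+1}$ and $\epsilon>0$, and let $n$ be sufficiently large. For every metric $\rho$ on $n$ points there is a random integer-valued pseudometric $\rho'$ such that, for all $u,v$,*

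$$\rho'(u,v)\ge\rho(u,v)-n^\theta\ \text{ always,}\qquad\mathbb E\,\rho'(u,v)\le(\kappa_D+\epsilon)\,\rho(u,v).$$

*Proof.* Assume $\epsilon\le\frac12$ and let $L=\lceil n^\theta\rceil$. Apply Theorem 5.1 to the complete graph with lengths $\rho/L$ and any positive capacities. Let $\rho'$ be $L\cdot\mathrm{dist}_x$, truncated at $\lceil\max\rho\rceil$. It satisfies the first inequality, and $\sum_ec_e\rho'(e)\le(\kappa_D+\epsilon)\sum_ec_e\rho(e)$. There are only finitely many possible $\rho'$, so such a $\rho'$ also exists for all nonnegative capacities. The minimax theorem gives the distribution. □

A 2CNF$\equiv$ formula is a weighted set of equivalences between literals. A *fractional deletion* assigns nonnegative numbers to the clauses so that every unsatisfiable set of clauses receives total at least $1$. Its cost is the weighted sum of these numbers. Fractional covers of the odd cycles of a graph by edges are a special case.

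COROLLARY 7.2. *Fix $\theta>\frac1{D+1}$ and $\epsilon>0$. For large $n$ and $L\ge n^\theta$, every 2CNF$\equiv$ formula on $n$ variables has a fractional deletion of denominator $2L$ whose cost is within a factor $\kappa_D+\epsilon$ of the fractional optimum.*

*Proof.* Use the reduction of Klein et al. described in [GVY, §8]. The vertices are the $2n$ literals, a clause $P\equiv Q$ gives the edges $PQ$ and $\bar P\bar Q$, and complementary literals form the pairs. The clauses along a path between complementary literals are unsatisfiable. Hence a fractional deletion gives a fractional multicut of twice the cost.

Conversely, given a fractional multicut, assign to each clause the mean of its two lengths. This halves the cost. An unsatisfiable set of clauses contains an inconsistent cycle, whose edges form two edge-disjoint paths between a literal and its complement. So the result is a fractional deletion. Now apply Corollary 5.2 with a slightly smaller exponent. □

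Three questions remain open. We have not evaluated $\kappa_D$ exactly for any $D\ge2$; is $\kappa_2=\frac65$? At a critical exponent $\theta=1/D$ with $D\ge2$, our theorems only place the limit points of the ratio between $\kappa_{D-1}$ and $\kappa_D$. Finally, our proofs keep $\theta$ fixed, and they do not determine $\Gamma(n,L)$ for, say, polylogarithmic $L$.
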